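# Index Policies to Prevent Defaults under Complementary Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A public agency with an expected discounted budget funds companies that may default. Ayesta, Erausquin, Ferreira and Jacko solved this problem by an index policy for independent companies with two ratings and a default state. We extend their indexability theorem to any number of ratings and to companies that infect one another. We assume that funding is helpful but worth at most one rating notch, that welfare is increasing and supermodular, and that contagion is *complementary*: it preserves increasing functions, and also increasing supermodular functions. Each company then has an index, which depends on the state of the whole economy, and a threshold on these indices is optimal, up to one initial coin toss. Among monotone contagion mechanisms, the complementary ones are exactly those that give indexability for all such funding effects and welfare functions. Under the same assumptions, for fixed discount factor and accuracy, a nearly optimal policy can be run from a simulator in time polynomial in the number of companies.

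**Keywords:** Markov Decision Processes, Restless Bandits, Indexability, Default Contagion, Supermodularity.

## 1 Introduction

Governments often support a company because of the harm that its failure would do to others. A supplier in trouble weakens its customers, and a default can bring down the creditors. Counterparty effects of this kind are a standard part of credit risk models [9], and they should matter when a limited fund is shared out over time.

In [2], Ayesta, Erausquin, Ferreira and Jacko formulated the prevention of defaults as a restless bandit problem in the sense of [23]. Each company is Good, Bad or in default, and the budget holds in expectation. Their main result, Theorem 3.2, proves indexability and gives the index in closed form, under a condition saying that funding has more effect on Bad companies than on Good ones. The companies are independent, so the Lagrangian problem splits into one problem per company. The general indexability conditions of [14] and [1] also concern a single arm; see [15] for a survey.

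Several authors have studied arms that interact. Under a budget per period, [7] builds a heuristic from Whittle indices for arms on a network, and [18] proves approximation bounds for indices adapted to submodular global rewards. In [24], independent transitions are followed by a cascade, as they are here, but it is the good state that spreads. A greedy step then has an approximation guarantee when the value function is submodular. Closest in method is [21], which controls an epidemic by submodular minimization after replacing the optimal future cost by that of a rollout policy. Bailouts have also been optimized in clearing networks [8, 16] and in a mean-field limit [4]. We know of no earlier indexability theorem for restless arms coupled by contagion.

In this paper we prove such a theorem. It allows heterogeneous companies, any network, any number of ratings and jumps of several notches. It requires that funding be helpful but worth at most one notch, that welfare be increasing and supermodular, and that contagion be complementary. We also prove that the last condition cannot be weakened within the class of monotone mechanisms. When the companies are hit independently given the state, the condition reduces to an explicit test on tail probabilities. With contagion we have no closed form for the index, and the state and action spaces are exponentially large. Nevertheless, under our assumptions the budget problem has a polynomial-time additive approximation scheme for each fixed discount factor.

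The tools are those of lattice programming, due to Topkis [20]. Propagating supermodularity through value iteration is familiar from the control of queueing networks [22]. That diminishing returns survive the spread of an infection is the theme of [11, 13]. Our argument adds two observations. A company's rating and its funding decision can be merged into one totally ordered variable, and the value is then supermodular jointly in the state and the *reciprocal* of the price of money. The algorithm combines sparse sampling [10] with subgradient methods for submodular functions [6], whose tolerance to noise is studied in [5].

Section 2 describes the model, and Section 3 states the results. Section 4 discusses examples and recovers the theorem of [2]. The proofs are in the appendices.

## 2 Problem and model description

There are $K$ companies. Company $k$ has a rating in $\{0,1,\dots,N_k\}$, where $N_k\ge1$, higher is better and $0$ is default. The state space $\mathcal X$ is the product of these sets. It is ordered coordinatewise, with maximum $\vee$ and minimum $\wedge$. "Increasing" is meant in the weak sense. A function $f$ is *supermodular* if
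$$f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)\quad\text{for all }x,y.$$

In period $t$ the decision maker observes $X(t)$ and chooses $a(t)\in\{0,1\}^K$, which we identify with the set of funded companies. Funding company $k$ costs $w_k>0$. The state then changes in two stages.

- *Migration.* Independently for each $k$, a rating $Y_k(t)$ is drawn from row $X_k(t)$ of a stochastic matrix $P_k^{a_k(t)}$.
- *Contagion.* The state $X(t+1)$ is drawn from $H(Y(t),\cdot)$, where $H$ is a Markov kernel on $\mathcal X$.

The reward in period $t$ is the change $u(X(t+1))-u(X(t))$ in a welfare function $u$. The default costs $c_k$ of [2] correspond to $u(x)=\sum_k c_k\mathbf 1\{x_k\ge1\}$, with default absorbing.

Write $Hf(y)=\sum_xH(y,x)f(x)$. The kernel $H$ is *monotone* if $Hf$ is increasing for every increasing $f$. We call it *complementary* if, in addition, $Hf$ is supermodular for every increasing supermodular $f$. With $\preceq$ denoting the usual stochastic order, our assumptions are the following.

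- **(A1)** For all $k$, $P_k^0(n,\cdot)\preceq P_k^1(n,\cdot)$ for every $n$, and $P_k^1(n,\cdot)\preceq P_k^0(n+1,\cdot)$ for every $n<N_k$.
- **(A2)** The function $u$ is increasing and supermodular.
- **(A3)** The kernel $H$ is complementary.

**Remark 1.** Condition (A1) says that funding improves a company's prospects, though by no more than a one-notch rise in its current rating would. It does not limit the size of jumps. Default may be absorbing, but need not be. Condition (A2) holds for every sum of increasing functions of the individual ratings. The identity kernel satisfies (A3), and further examples are given in Section 4.1.

### 2.1 Optimization problem

Fix $0\le\beta<1$ and an initial state. For a randomized non-anticipative policy $\pi$, define the reward and the spending
$$R^\pi=\mathbb E^\pi\sum_{t\ge0}\beta^t\big[u(X(t+1))-u(X(t))\big],\qquad S^\pi=\mathbb E^\pi\sum_{t\ge0}\beta^t\,w\cdot a(t).$$
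Given a budget $W>0$, the problem is, as in [2],
$$\max_\pi R^\pi\quad\text{subject to}\quad S^\pi\le W. \tag{1}$$

## 3 Dynamic optimal policy

Charging a price $\nu>0$ per unit spent gives the Lagrangian problem
$$\max_\pi\ R^\pi-\nu S^\pi. \tag{2}$$
This is a finite discounted Markov decision process. An action is called optimal in a state if it attains the maximum in the Bellman equation. A deterministic stationary policy is optimal from every initial state exactly when it uses only optimal actions [17, Chapter 6].

**Definition 1.** The model is *indexable* if there are numbers $\nu_k(x)\ge0$ such that, for every $\nu>0$ and every state $x$, the action $\{k:\nu_k(x)>\nu\}$ is optimal for (2).

For one company, this is the property in Theorem 3.2 of [2], at positive prices. With contagion, (2) does not split by company. Its solutions are nonetheless ordered.

**Proposition 3.1.** *Assume (A1)–(A3).*

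1. *For each $\nu>0$ and each $x$, there is an optimal action $A_\nu(x)$ that contains all other optimal actions.*
2. *If $k\in A_\nu(x)$, $0<\nu'\le\nu$, $x\le x'$ and $x_k=x'_k$, then $k\in A_{\nu'}(x')$.*

*Proof.* See Appendix A. □

We define the index of company $k$ in state $x$ by
$$\nu_k(x)=\sup\{\nu>0:k\in A_\nu(x)\},\qquad \sup\emptyset=0. \tag{3}$$

**Theorem 3.2 (Indexability under contagion).** *Assume (A1)–(A3). The indices (3) are finite and have the following properties.*

1. *For every $\nu>0$ and every $x$, both $\{k:\nu_k(x)\ge\nu\}$ and $\{k:\nu_k(x)>\nu\}$ are optimal actions for (2).*
2. *No optimal action in state $x$ funds a company with $\nu_k(x)<\nu$.*
3. *The index $\nu_k(x)$ is increasing in $x_j$ for every $j\ne k$.*

*Proof.* See Appendix B. □

Let $\nu^1>\dots>\nu^m$ be the distinct positive values of the indices. Let $\pi^0$ be the policy that never funds, and let $\pi^i$ fund the companies whose current index is at least $\nu^i$. The usual mixing argument for one constraint (see [3]) now solves (1).

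**Corollary 3.3.** *Assume (A1)–(A3). If $S^{\pi^m}\le W$, then $\pi^m$ is optimal for (1). Otherwise let $i$ be the least integer with $S^{\pi^i}>W$. It is then optimal to choose between $\pi^{i-1}$ and $\pi^i$ by one initial coin toss, with the probabilities that make the expected spending equal to $W$.*

*Proof.* See Appendix B. □

The next theorem shows that (A3) is the exact condition on a monotone contagion mechanism.

**Theorem 3.4 (Characterization).** *Fix $\mathcal X$, a discount factor $\beta\in[0,1)$ and a monotone kernel $H$. The following are equivalent.*

*(a) The kernel $H$ is complementary.*

*(b) The model is indexable for all matrices satisfying (A1), all $u$ satisfying (A2) and all $w_k>0$.*

*If the coordinates under $H(y,\cdot)$ are independent for every $y$, these are also equivalent to:*

*(c) For all $k$ and $n$, the function $h_{k,n}(y)=H(y,\{x:x_k\ge n\})$ is supermodular.*

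*Statement (b) includes matrices in which default is not absorbing. If (a) fails and $\beta$ is small enough, there is also a non-indexable instance in which default is absorbing in every migration matrix.*

*Proof.* See Appendix C. □

Tabulating the indices takes space exponential in $K$. Our last result avoids the table. Put $U=\max u-\min u$. We count as one operation an arithmetic step, a coin toss, an evaluation of $u$, or a sample from a row of $P_k^a$ or $H$.

**Theorem 3.5 (Computation).** *Fix $\beta\in[0,1)$ and $\varepsilon\in(0,1)$, and assume (A1)–(A3). There is a randomized policy that is feasible for (1) and whose reward is within $\varepsilon U$ of the optimum. Its preparation and each of its decisions take a number of operations polynomial in $K$.*

*Proof.* See Appendix D. □

The degree of the polynomial is $O(T^2)$, where
$$T=\left\lceil\frac1{1-\beta}\log\frac{21}{\varepsilon(1-\beta)}\right\rceil. \tag{4}$$
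Theorem 3.5 is therefore a statement about complexity rather than a practical method.

## 4 Discussion

### 4.1 Complementary contagion mechanisms

Suppose that each company $j\ne k$ imposes a random ceiling $C_{kj}$ on the rating of $k$. The ceilings are independent given $y$, and the law of $C_{kj}$ depends only on $y_j$ and is stochastically increasing in it. The new rating of $k$ is the least of $y_k$ and its ceilings. Then
$$h_{k,n}(y)=\mathbf 1\{y_k\ge n\}\prod_{j\ne k}\Pr(C_{kj}\ge n\mid y_j).$$
A product of nonnegative increasing functions of distinct coordinates is increasing and supermodular. Hence $H$ is monotone and satisfies (c). With three ratings, this covers troubled counterparties that pull a company down to Bad or push it into default, with probabilities specific to each link.

Next, let $\varphi:\mathcal X\to\mathcal X$ satisfy $\varphi(y\wedge y')=\varphi(y)\wedge\varphi(y')$. Such a map is increasing, so for increasing supermodular $f$,
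$$f(\varphi(y\vee y'))+f(\varphi(y\wedge y'))\ge f(\varphi(y)\vee\varphi(y'))+f(\varphi(y)\wedge\varphi(y'))\ge f(\varphi(y))+f(\varphi(y')).$$
Thus $\varphi$ defines a complementary kernel. One example is a common shock, $\varphi(y)=y\wedge s$. Another gives each company the worst rating among itself and all companies upstream in a directed graph. Mixtures and compositions of complementary kernels are complementary, directly from the definition. Random common shocks are therefore covered, and so are cascades of any length along random links, as in [11].

### 4.2 Contagion that spares healthy companies

Condition (c) can fail when a good rating shields a company from its counterparties. The following example shows that indexability can then fail for every $\beta$, even with additive default costs and absorbing default.

Take two companies with ratings $D<B<G$, default costs $c_1=c_2=1$, and $w=(1,3)$. In migration, a funded company keeps its rating. An unfunded company drops one notch, except that $D$ is absorbing and company 1 does not drop below $B$. Contagion sends $(B,D)$ to $(D,D)$ and fixes every other state. Conditions (A1) and (A2) hold, and $H$ is monotone.

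Put $\rho=\nu/(1-\beta)$ and suppose $\rho\le2/3$. The minimal total costs from $(G,D)$ and $(B,B)$ are $\min(\rho,1)=\rho$ and $\min(3\rho,2)=3\rho$. In state $(G,B)$, the stationary choices $\emptyset$, $\{1\}$, $\{2\}$, $\{1,2\}$ therefore cost
$$2,\qquad 1+\rho,\qquad 3\rho,\qquad 4\rho.$$
The only optimal action is $\{1\}$ at $\rho=2/3$, and it is $\{2\}$ at $\rho=1/4$. So company 1 loses its funding when money becomes cheaper.

### 4.3 Dependence of the index on the other companies

By Theorem 3.2, a company's index can only fall when others deteriorate. Suppose that default is absorbing in migration and that contagion never raises a rating. The states in which all companies but $k$ have defaulted then form a single-company problem. Its index is a lower bound for $\nu_k(x)$ at the same rating of $k$.

The index also accounts for gains that need joint funding. Take two companies with ratings $\{0,1\}$, each of which defaults for good unless both are funded. While both are alive, each has index $(1-\beta)(c_1+c_2)/(w_1+w_2)$, although funding either one alone achieves nothing.

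### 4.4 Comparison with the independent case

We now recover Theorem 3.2 of [2] at positive prices. Consider one company with ratings $D<B<G$, transition probabilities $p^a_{m,n}$ and default cost $c$. Default is absorbing and is reached only from $B$, with probability $d^0=d$ if unfunded and $d^1=\mu d$ if funded, where $0<\mu<1$. Put $\Delta_n=p^1_{n,G}-p^0_{n,G}$. The hypothesis of [2] implies that $\Delta_B\ge\Delta_G>0$ or $\Delta_G\le0$.

Suppose that $\Delta_B,\Delta_G\ge0$. Condition (A1) may fail, because $p^1_{B,G}$ may exceed $p^0_{G,G}$. The standard device of adding self-loops repairs this. Replace $P^a$, $\beta$ and $w$ by $(I+P^a)/2$, $2\beta/(1+\beta)$ and $w/2$. Let $V$ and $Q$ be the original optimal value and action values of (2). Substitution in the Bellman equation shows that the new ones are $(1+\beta)V/2$ and $(Q(n,a)+\beta V(n))/2$, so the optimal actions do not change. The new matrices satisfy (A1), since $p^1_{B,G}/2\le(1+p^0_{G,G})/2$. Theorem 3.2 therefore gives indexability.

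To find the indices when $\Delta_B\ge\Delta_G>0$, set
$$f=\frac{\beta p^0_{G,B}}{1-\beta p^0_{G,G}},\qquad L^b=1-\beta\big(p^b_{B,G}f+p^b_{B,B}\big),\qquad \phi=\frac{\beta\Delta_G(1-f)}{L^1}.$$
The policy that takes action $b$ in $B$ and funds nowhere else has values $V_B=-(cd^b+\nu wb)/L^b$ and $V_G=fV_B$. So never funding is optimal exactly when $\nu wL^0/(cd)$ is at least both $L^1-\mu L^0$ (the test in $B$) and $\beta\Delta_G(1-f)$ (the test in $G$). The first quantity is the larger, because
$$L^1-\mu L^0=(1-\mu)(1-\beta)+\beta(1-f)\big(p^1_{B,G}-\mu p^0_{B,G}\big)>\beta(1-f)\Delta_B.$$
This determines $\nu_B$. For $\nu\le\nu_B$, not funding in $G$ is optimal exactly when $\nu w\ge\phi(\mu cd+\nu w)$. This inequality is strict at $\nu_B$, so $\phi<1$. We obtain the formulas of [2]:
$$\nu_D=0,\qquad \nu_B=\frac{cd}{w}\Big(\frac{L^1}{L^0}-\mu\Big),\qquad \nu_G=\frac{\mu cd}{w}\,\frac{\phi}{1-\phi}.$$

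If $\Delta_G\le0$, the optimal values satisfy $V_G\ge fV_B\ge V_B$, so $G$ is never funded at a positive price. Comparing the two remaining policies gives the same threshold $\nu_B$.

## References

[1] N. Akbarzadeh and A. Mahajan. Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Advances in Applied Probability*, 54, 2022.

[2] U. Ayesta, M. Erausquin, E. Ferreira, and P. Jacko. Optimal dynamic resource allocation to prevent defaults. HAL preprint hal-01300681, 2016.

[3] F.J. Beutler and K.W. Ross. Optimal policies for controlled Markov chains with a constraint. *Journal of Mathematical Analysis and Applications*, 112:236–252, 1985.

[4] C. Cuchiero, C. Reisinger, and S. Rigger. Optimal bailout strategies resulting from the drift controlled supercooled Stefan problem. arXiv:2111.01783.

[5] M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. In *ICML*, 2020.

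[6] E. Hazan and S. Kale. Online submodular minimization. *Journal of Machine Learning Research*, 13:2903–2922, 2012.

[7] C. Herlihy and J.P. Dickerson. Networked restless bandits with positive externalities. arXiv:2212.05144.

[8] M.O. Jackson and A. Pernoud. Credit freezes, equilibrium multiplicity, and optimal bailouts in financial networks. arXiv:2012.12861.

[9] R.A. Jarrow and F. Yu. Counterparty risk and the pricing of defaultable securities. *Journal of Finance*, 56:1765–1799, 2001.

[10] M. Kearns, Y. Mansour, and A.Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[11] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

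[13] E. Mossel and S. Roch. Submodularity of influence in social networks: From local to global. *SIAM Journal on Computing*, 39:2176–2188, 2010.

[14] J. Niño-Mora. Restless bandits, partial conservation laws and indexability. *Advances in Applied Probability*, 33:76–98, 2001.

[15] J. Niño-Mora. Markovian restless bandits and index policies: A review. arXiv:2601.13045.

[16] M. Papachristou, S. Banerjee, and J. Kleinberg. Dynamic interventions for networked contagions. arXiv:2205.13394.

[17] M.L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 2005.

[18] N. Raman, Z.R. Shi, and F. Fang. Global rewards in restless multi-armed bandits. arXiv:2406.00738.

[19] M. Shaked and J.G. Shanthikumar. Parametric stochastic convexity and concavity of stochastic processes. *Annals of the Institute of Statistical Mathematics*, 42:509–531, 1990.

[20] D.M. Topkis. *Supermodularity and Complementarity.* Princeton University Press, 1998.

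[21] N.J. Watkins and G.J. Pappas. Control of generalized discrete-time SIS epidemics via submodular function minimization. arXiv:1808.05239.

[22] R.R. Weber and S. Stidham. Optimal control of service rates in networks of queues. *Advances in Applied Probability*, 19:202–218, 1987.

[23] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

[24] H. Zhang, Z. Sun, and K. Wang. Networked restless multi-arm bandits with reinforcement learning. arXiv:2512.06274.

## Appendix: Notation

Rearranging the sum that defines $R^\pi$ gives
$$R^\pi=-u(X(0))+(1-\beta)\,\mathbb E^\pi\sum_{t\ge0}\beta^tu(X(t+1)).$$
Put $\lambda=(1-\beta)/\nu$. Then (2) has the same optimal actions as the problem with value
$$J(x,\lambda)=\max_\pi\mathbb E_x^\pi\sum_{t\ge0}\beta^t\big[\lambda u(X(t+1))-w\cdot a(t)\big].$$
This is a maximum over finitely many stationary policies, so it is continuous in $\lambda$, $w$ and $\beta$.

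Encode a state and an action by $z=2x+a$, an element of $\mathcal Z=\prod_k\{0,\dots,2N_k+1\}$. We say that $z$ *lies over* $x$, and we write $a(z)$ for its action. Since $x_k=\lfloor z_k/2\rfloor$, if $z,z'$ lie over $x,x'$, then $z\vee z'$ and $z\wedge z'$ lie over $x\vee x'$ and $x\wedge x'$.

Let $M(z,\cdot)$ be the law of $Y$ after migration. For a function $F$ on $\mathcal X\times(0,\infty)$, define
$$Q_F(z,\lambda)=MH\big[\lambda u+\beta F(\cdot,\lambda)\big](z)-w\cdot a(z),\qquad \mathcal BF(x,\lambda)=\max_{z\text{ over }x}Q_F(z,\lambda).$$
Then $J=\mathcal BJ$, and $\mathcal B^t0\to J$ pointwise.

## Appendix A: Proof of Proposition 3.1

**Lemma A.1.** *Under (A1), $M$ maps increasing functions to increasing functions, and supermodular functions to supermodular functions.*

*Proof.* Condition (A1) says that the law of $Y_k$ is stochastically increasing in $z_k$. Generate the $Y_k$ by applying quantile functions to independent uniform variables. For fixed values of these variables, $Y_k$ is an increasing function of $z_k$ alone. The map $z\mapsto Y$ therefore preserves the order, $\vee$ and $\wedge$. Compose with the given function and take expectations. □

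**Lemma A.2.** *Assume (A1), and let $H$ be monotone and $u$ increasing. If $F$ is increasing in $x$, then so is $\mathcal BF$. In particular, $J$ is increasing in $x$.*

*Proof.* Let $x\le x'$, and let $z$ be a maximizer over $x$. Put $z'_k=z_k$ if $x'_k=x_k$, and $z'_k=2x'_k$ otherwise. Then $z'$ lies over $x'$, $z'\ge z$ and $a(z')\le a(z)$. By Lemma A.1, $Q_F(z',\lambda)\ge Q_F(z,\lambda)$. The claim for $J$ follows by iterating from $0$. □

Let $\mathcal C$ be the class of functions that are increasing in $x$ and supermodular on $\mathcal X\times(0,\infty)$.

**Lemma A.3.** *Assume (A1)–(A3). If $F\in\mathcal C$, then $Q_F$ is supermodular on $\mathcal Z\times(0,\infty)$ and $\mathcal BF\in\mathcal C$.*

*Proof.* For fixed $\lambda$, the function $\lambda u+\beta F(\cdot,\lambda)$ is increasing and supermodular. By (A3) and Lemma A.1, so is its image under $MH$. The cost $w\cdot a(z)$ is a sum of functions of single coordinates, so it satisfies the supermodular inequality with equality. Hence $Q_F(\cdot,\lambda)$ is supermodular.

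For $\lambda\le\lambda'$, the function $(\lambda'-\lambda)u+\beta[F(\cdot,\lambda')-F(\cdot,\lambda)]$ is increasing, because $F\in\mathcal C$. Its image under $MH$ is $Q_F(\cdot,\lambda')-Q_F(\cdot,\lambda)$, which is therefore increasing too. These two facts give, for any $z,z'$,
$$Q_F(z\vee z',\lambda')-Q_F(z',\lambda')\ \ge\ Q_F(z\vee z',\lambda)-Q_F(z',\lambda)\ \ge\ Q_F(z,\lambda)-Q_F(z\wedge z',\lambda). \tag{5}$$
This is joint supermodularity.

Now take $z$ and $z'$ to be maximizers at $(x,\lambda)$ and $(x',\lambda')$. Since $z\vee z'$ and $z\wedge z'$ lie over $x\vee x'$ and $x\wedge x'$, (5) yields
$$\mathcal BF(x\vee x',\lambda')+\mathcal BF(x\wedge x',\lambda)\ge\mathcal BF(x,\lambda)+\mathcal BF(x',\lambda').$$
Together with Lemma A.2, this shows $\mathcal BF\in\mathcal C$. □

The class $\mathcal C$ contains $0$ and is closed under pointwise limits. So $J\in\mathcal C$, and (5) holds for $Q_J$.

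Let $x\le x'$ and $\lambda\le\lambda'$, and let $z,z'$ be maximizers of $Q_J$ at $(x,\lambda)$ and $(x',\lambda')$. Since $z\wedge z'$ lies over $x$, the last expression in (5) is nonnegative. Since $z\vee z'$ lies over $x'$, it follows that $z\vee z'$ is a maximizer at $(x',\lambda')$.

Taking $(x,\lambda)=(x',\lambda')$ shows that optimal actions are closed under union, which proves part 1. Taking $z$ and $z'$ to be the largest maximizers shows that $z\le z'$. When $x_k=x'_k$, this gives $a_k(z)\le a_k(z')$, which proves part 2. □

## Appendix B: Proofs of Theorem 3.2 and Corollary 3.3

The values of $J(\cdot,\lambda)$ lie between $\lambda\min u/(1-\beta)$ and $\lambda\max u/(1-\beta)$. So those of $\lambda u+\beta J(\cdot,\lambda)$ lie in an interval of length $U/\nu$. If $w_k>U/\nu$, any action containing $k$ is worse than the empty action. Thus $\nu_k(x)\le U/w_k$.

Fix $x$ and $\nu>0$. By Proposition 3.1, the set $A_{\nu'}(x)$ shrinks as $\nu'$ grows. By (3), it equals $\{k:\nu_k(x)\ge\nu\}$ for all $\nu'$ slightly below $\nu$, and $\{k:\nu_k(x)>\nu\}$ for all $\nu'$ slightly above $\nu$. Since $Q_J$ is continuous in $\lambda$, both actions are optimal at $\nu$. This proves part 1. A company funded by an optimal action belongs to $A_\nu(x)$, so its index is at least $\nu$. This proves part 2. Part 3 follows from part 2 of Proposition 3.1 with $\nu'=\nu$. □

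We turn to the corollary. The policy $\pi^m$ is optimal for (2) at all small positive prices. Spending is bounded, so letting $\nu\downarrow0$ shows that $\pi^m$ maximizes $R^\pi$. This settles the first case.

In the second case, $i\ge1$ and $S^{\pi^{i-1}}\le W<S^{\pi^i}$, so the required mixture $\bar\pi$ exists. By part 1 of the theorem, both policies are optimal at price $\nu^i$, and hence so is $\bar\pi$. Every feasible $\pi$ then satisfies
$$R^\pi\le R^\pi-\nu^i(S^\pi-W)\le R^{\bar\pi}-\nu^i(S^{\bar\pi}-W)=R^{\bar\pi}.\qquad\square$$

## Appendix C: Proof of Theorem 3.4

Theorem 3.2 shows that (a) implies (b).

**(b) implies (a).** Suppose that $u$ satisfies (A2) but $g=Hu$ is not supermodular. On a finite product of chains, supermodularity is equivalent to the nonnegativity of all mixed second differences (see [20, Section 2.6]). So there are companies $i\ne j$ and a state $b$, with $b_i<N_i$ and $b_j<N_j$, at which such a difference is negative.

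Subtract a constant from $u$ so that $g(b)=0$. With $e_k$ denoting the unit vectors, put
$$\alpha_i=g(b+e_i),\qquad\alpha_j=g(b+e_j),\qquad\alpha_{ij}=g(b+e_i+e_j).$$
Then $\alpha_{ij}<\alpha_i+\alpha_j$. Since $g$ is increasing, $\alpha_{ij}\ge\max(\alpha_i,\alpha_j)$, and so $\alpha_i,\alpha_j>0$. Let $C=\alpha_j/(1-\beta)$. Choose $p\in(0,1)$ and $\eta>0$ such that
$$p(\alpha_i+C)<\alpha_j,\qquad(1+\eta)(\alpha_{ij}-\alpha_j)-\alpha_i+\eta C<0. \tag{6}$$

Let every company $k$ migrate to $b_k$, whatever its rating and action, with two exceptions:

- If $j$ is funded at its top rating, it migrates to $b_j+1$.
- If $i$ is funded at its top rating, it migrates to $b_i+1$ with probability $p$, and to $b_i$ otherwise.

These matrices satisfy (A1). Set $w_i=p\alpha_i$, $w_j=\alpha_j$, and $w_k=1$ for the other companies. Outside the two exceptions, funding has no effect and is never optimal.

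In the top state $(N_1,\dots,N_K)$, write $Q(A)$ for the value $Q_J$ of the action $A\subseteq\{i,j\}$. Its one-period part $r(A)$ is given by $r(\emptyset)=0$ and
$$r(\{i\})=\lambda p\alpha_i-w_i,\qquad r(\{j\})=(\lambda-1)\alpha_j,\qquad r(\{i,j\})=r(\{j\})+\lambda p(\alpha_{ij}-\alpha_j)-w_i.$$
No action in any state has a one-period reward above the largest of these four numbers.

First take $\lambda=1+\eta$. By (6), the largest is $r(\{j\})=\eta\alpha_j$, so $0\le J\le\eta C$. By Lemma A.2, adding a company to an action cannot lower the expected continuation value. Adding $i$ raises it by at most $p\eta C$. Therefore
$$\begin{aligned}
Q(\{j\})-Q(\emptyset)&\ge\eta\alpha_j,\\
Q(\{i\})-Q(\emptyset)&\le\eta p(\alpha_i+C)<\eta\alpha_j,\\
Q(\{i,j\})-Q(\{j\})&\le p\big[(1+\eta)(\alpha_{ij}-\alpha_j)-\alpha_i+\eta C\big]<0.
\end{aligned}$$
So $\{j\}$ is the only optimal action. By continuity, this remains true after lowering $w_i$ to $\lambda_0p\alpha_i$, for some $\lambda_0<1$ close to $1$. We make this change.

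Now take $\lambda=\lambda_0$. Then $r(\emptyset)=r(\{i\})=0$, while $r(\{j\})<0$ and $r(\{i,j\})<0$. Hence $J(\cdot,\lambda_0)=0$, and every action containing $j$ is strictly worse than $\emptyset$. That comparison persists for $\lambda$ slightly above $\lambda_0$, where also
$$Q(\{i\})-Q(\emptyset)\ge(\lambda-\lambda_0)p\alpha_i>0.$$
So $\{i\}$ is the only optimal action at some $\lambda<1$. Company $i$ must be funded at one price and must not be funded at a lower price. The model is not indexable.

For the last claim of the theorem, carry out this construction with $\beta=0$. Then replace row $0$ of every migration matrix by the point mass at $0$. This preserves (A1) and leaves the one-period problem in the top state unchanged. By continuity in $\beta$, the two unique optimal actions persist, at the same two values of $\lambda$, for all small $\beta$.

**(a) is equivalent to (c).** The function $\mathbf 1\{x_k\ge n\}$ is increasing and supermodular, so (a) implies (c). The converse is a composition argument of the kind used in [19].

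Let $f$ be increasing and supermodular. The difference $D_{k,n}f(x)=f(n,x_{-k})-f(n-1,x_{-k})$ is nonnegative and increasing in the other coordinates $x_{-k}$. For states $v\le v'$, replacing the marginals one at a time gives
$$Hf(v')-Hf(v)=\sum_k\sum_{n=1}^{N_k}\big[h_{k,n}(v')-h_{k,n}(v)\big]\,\mathbb E\,D_{k,n}f(\xi^k). \tag{7}$$
Here $\xi^k$ has independent coordinates. Coordinate $l$ has the $l$th marginal of $H(v',\cdot)$ if $l<k$, and that of $H(v,\cdot)$ if $l>k$. Since $H$ is monotone, both factors in each term are nonnegative.

Compare (7) for $(v,v')=(y\wedge y',y)$ with (7) for $(v,v')=(y',y\vee y')$. In the second case each bracket is at least as large, by (c). Each expectation is also at least as large, because every marginal is stochastically larger. Hence
$$Hf(y\vee y')-Hf(y')\ge Hf(y)-Hf(y\wedge y').\qquad\square$$

## Appendix D: Proof of Theorem 3.5

**Lemma D.1.** *Let $f$ be a supermodular function of at most $K$ binary variables, with $|f|\le K$, and let $0<\eta\le1$. Suppose that each query of $f$ is answered with an arbitrary error of at most $\eta$. With at most $(K+1)\lceil K^2/\eta^2\rceil$ queries and polynomial overhead, one can find a point $a$ and a number $v$ such that $f(a)$ and $v$ are both within $8K\eta$ of $\max f$.*

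*Proof.* We use the extension $\bar f$ of [12]. Given a point $s$ of the unit cube, sort its coordinates in decreasing order $\sigma$. Put $a^0=0$, $a^l=a^{l-1}+e_{\sigma(l)}$ and $g_{\sigma(l)}=f(a^l)-f(a^{l-1})$. Then $\bar f(s)=f(0)+g\cdot s$ is a convex combination of the values $f(a^l)$. Supermodularity gives $f(a)\le f(0)+g\cdot a$ for every binary $a$. So, for a maximizer $a^*$,
$$\max f-\max_lf(a^l)\le g\cdot(a^*-s).$$

Querying the points $a^l$ gives a vector $\hat g$ with $\|\hat g-g\|_1\le2K\eta$ and $\|\hat g\|_2^2\le16K^3$. Let $n=\lceil K^2/\eta^2\rceil$ and $\tau=1/(4K\sqrt n)$. Starting from $s_1=0$, let $s_{r+1}$ be the projection of $s_r+\tau\hat g_r$ onto the cube. Summing the inequalities
$$\|s_{r+1}-a^*\|_2^2\le\|s_r-a^*\|_2^2-2\tau\,\hat g_r\cdot(a^*-s_r)+16\tau^2K^3$$
gives
$$\frac1n\sum_{r=1}^n\hat g_r\cdot(a^*-s_r)\le\frac{4K^2}{\sqrt n}\le4K\eta.$$
Some queried point therefore has value at least $\max f-6K\eta$. Return the query with the largest answer, together with that answer. This adds at most $2\eta$ to the error. □

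If $U=0$, never funding is optimal. Otherwise normalize so that $\min u=0$, $\max u=1$ and $W=1$. The rewards of any two policies then differ by at most $1$. Put $\gamma=\varepsilon/7$ and $\delta=\gamma(1-\beta)/3$. By (4), $\beta^T\le\delta$.

**Step 1: a policy for a fixed price $\nu$.** Let $V_0=0$ and
$$Q_t(x,a)=\mathbb E\big[(1-\beta)u(X')+\beta V_{t-1}(X')\big]-\nu\,w\cdot a,\qquad V_t(x)=\max_aQ_t(x,a),$$
where $X'$ is the next state. Denote the limits by $V_\infty$ and $Q_\infty$. Then $0\le V_t\le V_\infty\le\min(1,V_t+\beta^t)$, and $V_\infty-u$ is the optimal value of (2). Since $V_t=\nu\,\mathcal B^t0(\cdot,\lambda)$, Lemma A.3 shows that $Q_t(x,\cdot)$ is supermodular.

A company with $\nu w_k>1$ belongs to no maximizer, so we exclude it from funding. On the remaining actions, $Q_t$ and $Q_\infty$ take values in $[-K,1]$.

Let $\eta_t=2\delta(16K)^{t-T-1}$, so that $8K\eta_{t-1}=\eta_t/2$ and $8K\eta_T=\delta$. The level-$t$ procedure at $x$ applies Lemma D.1 to $Q_t(x,\cdot)$ with $\eta=\eta_t$. It answers each query by averaging over $N$ fresh samples of $X'$. At each sample it replaces $V_{t-1}$ by the number returned by the level-$(t-1)$ procedure. Level $0$ returns $0$.

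Call a query *bad* if the sample average of the true function $(1-\beta)u+\beta V_{t-1}$ differs from its expectation by more than $\eta_t/2$. This function takes values in $[0,1]$. By Hoeffding's inequality, each query is bad with conditional probability at most $2\exp(-N\eta_1^2/2)$, given the past.

A level-$T$ call generates at most $T\big((K+1)\lceil K^2/\eta_1^2\rceil N\big)^T$ queries in all. Thus some $N=O(T\eta_1^{-2}\log(KT/\eta_1))$ makes the probability of any bad query at most $\delta/(K+1)$. For fixed $\beta$ and $\varepsilon$, the work is polynomial in $K$, of degree $O(T^2)$.

If no query is bad, induction on $t$ shows that every level-$t$ answer has error at most $\eta_t/2+8K\eta_{t-1}=\eta_t$. The action $a$ returned at level $T$ then satisfies
$$V_\infty(x)-Q_\infty(x,a)\le\beta^T+V_T(x)-Q_T(x,a)\le2\delta.$$
In every case the left side is at most $K+1$, so its expectation is at most $3\delta$.

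Let $\pi_\nu$ run this procedure afresh in every period. By telescoping the Bellman equation, its loss in (2) is
$$\mathbb E\sum_{t\ge0}\beta^t\big[V_\infty(X(t))-Q_\infty(X(t),a(t))\big]\le\frac{3\delta}{1-\beta}=\gamma.$$

**Step 2: meeting the budget.** Let $I=\lceil2/\gamma\rceil$. For $1\le i\le I$, let $R_i$ and $S_i$ be the reward and spending of $\pi_{i\gamma}$. If $R^*$ is the optimal value of (1), Step 1 gives
$$R_i\ge R^*-\gamma+i\gamma(S_i-1). \tag{8}$$
Comparison with never funding gives $S_I\le(1+\gamma)/2$.

On every path, each of these policies has discounted spending at most $\Gamma=K/(\gamma(1-\beta))$. By Hoeffding's inequality, polynomially many simulated paths, truncated after $O((1-\beta)^{-1}\log(\Gamma/\gamma))$ periods, give estimates $\hat S_i$ that are all within $\gamma$ of $S_i$, except with probability $\gamma/\Gamma$.

Let $i$ be the least integer with $\hat S_i\le1$; if there is none, never fund. When the estimates are accurate, $\hat S_I\le(1+3\gamma)/2\le1$, so $i$ exists and the following bounds hold.

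- If $i=1$, use $\pi_\gamma$. It spends at most $1+\gamma$, and by (8) it earns at least $R^*-2\gamma$.
- If $i>1$, use $\pi_{i\gamma}$ with probability $q$ and $\pi_{(i-1)\gamma}$ otherwise, where $q\hat S_i+(1-q)\hat S_{i-1}=1$. The spending $\bar S$ of this mixture satisfies $|\bar S-1|\le\gamma$. By (8) and $(i-1)\gamma<2$, its reward is at least
$$R^*-\gamma+(i-1)\gamma(\bar S-1)+q\gamma(S_i-1)\ge R^*-4\gamma.$$

Allowing for inaccurate estimates, the expected spending is at most $1+2\gamma$ and the expected reward is at least $R^*-5\gamma$. Finally, with probability $2\gamma$, discard this policy at the outset and never fund. The resulting policy spends at most $(1-2\gamma)(1+2\gamma)\le1$ in expectation, and it earns at least $R^*-7\gamma=R^*-\varepsilon$. □
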